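\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\d{\partial}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}

\title{\LARGE \bf A Short Proof of the Phase-space Quantum Filtering Equation\\
by Means of a Scalar Linear Stochastic Differential Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a short proof of Vladimirov's stochastic integro-differential equation for the
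posterior quasi-characteristic function of an open quantum system with Weyl quantized
energy operators, vacuum input fields and multichannel nondemolition quadrature
measurements. No filtering theorem is invoked. The conditional moments on the right-hand
side are treated as known coefficients of a scalar linear stochastic differential
equation, and the Ito product rule shows that its solution is the required conditional
expectation. This step replaces the reference probability construction, the martingale
representation theorem or the ansatz used in earlier derivations. Both integral kernels
of the equation are then computed from one superoperator. If the energy operators are
specified by integrable functions or finite measures in the spatial frequency domain, no
further assumptions are needed. The proof extends to derivatives of measures, including
those which describe polynomial energy operators, provided the unitary evolution exists
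and the measures and the system variables have sufficiently many moments.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A quantum system which interacts with external fields leaves information about itself in
the outgoing fields. When commuting quadratures of these fields are monitored, the record
is a classical random process, and the system operators have conditional expectations
with respect to it. Their evolution is described by the Belavkin-Kushner-Stratonovich
equation (BKSE) \cite{B_1992,BVJ_2007}. The equation for one operator involves the
estimates of several others, so that a closed description requires a whole family of
operators. For systems with canonical commutation relations (CCRs), a natural family
consists of the Weyl operators, whose estimates form the posterior quasi-characteristic
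function (QCF). Belavkin used such functions for linear systems \cite{B_2005}. For
nonlinear systems with Weyl quantized Hamiltonian and coupling operators, a closed
stochastic integro-differential equation (SIDE) for the posterior QCF was found by
Vladimirov \cite[Theorem 1]{V_2016}.

The proof in \cite{V_2016} rests on two earlier results. One is the action of the Lindblad
generator on the Weyl operators \cite{V_2015}. The other, which contains all the
probabilistic work, is Nurdin's multichannel BKSE \cite[Theorem 9]{N_2014}. There are three
established ways to derive the BKSE from a quantum stochastic model.
\begin{enumerate}
\item
The reference probability method \cite{BV_2005}, followed in \cite{N_2014}, completes the
measured quadratures to a maximal commuting family and replaces the unitary evolution with
a nonunitary one. It then applies a quantum Bayes formula, derives a Zakai equation and
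normalizes its solution.
\item
The innovations method (see \cite{B_1992} and \cite[Section 7]{BVJ_2007}) represents a
martingale of the measurement filtration as a stochastic integral, using the theorem of
Fujisaki, Kallianpur and Kunita \cite{FKK_1972}, and then identifies the integrand.
\item
The characteristic function method \cite[Section 4]{GK_2010},
\cite[Theorem 3.2]{EWP_2015}, \cite{GR_2026} is the shortest of the three. It assumes that
the estimate is an Ito process driven by the measurements and finds the coefficients by
testing against stochastic exponentials. This ansatz needs a separate justification, such
as that supplied by one of the first two methods.
\end{enumerate}
The filtering equations can also be obtained as limits of repeated measurements; see
\cite{K_2026} and references therein.

Our proof keeps the exponentials of the third method and needs no ansatz. The observation
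behind it is that the BKSE for a given operator is \emph{linear in the estimate of that
operator}, once the other conditional moments are regarded as given processes. The
resulting scalar stochastic differential equation (SDE) has a solution for elementary
reasons. By the Ito product rule, this solution has the same correlations with the
exponentials as the estimate itself, and hence the two coincide. A single superoperator,
which arises in this calculation, then yields both the drift and the diffusion kernels of
the SIDE. We use neither the results of \cite{N_2014,V_2015,V_2016} nor a change of measure,
a martingale representation theorem or a uniqueness theorem for filtering equations.

Some of the ingredients are borrowed. Lemma~\ref{lem:test} is the usual calculation of the
characteristic function method; related characteristic operators with unbounded
coefficients are studied in \cite{CB_2010}. The form of the gain in Lemma~\ref{lem:BKSE},
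with no auxiliary quadratures, appears in \cite{EWP_2015}. The plan of solving an equation
first and identifying its solution with the filter afterwards was used for classical
diffusions by Krylov and Zatezalo \cite{KZ_2000}, who rely on the $L_p$-theory of
stochastic partial differential equations. The reduction to a scalar linear SDE is, to our
knowledge, new.

Theorem~\ref{th:main} is the theorem of \cite{V_2016} for energy operators specified by
integrable functions or finite measures in the frequency domain, with an arbitrary initial
system state and any admissible measurement matrix. Generalized functions are also allowed
in \cite{V_2016}, but only formally: no regularity conditions are given for them, and the
BKSE is established in \cite{N_2014} for bounded operators. Theorem~\ref{th:unb} proves the
SIDE for derivatives of measures, including all polynomial energy operators, under
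explicit existence and moment conditions.

The model is set out in Section~\ref{sec:sys}. The conditional expectations are treated in
Section~\ref{sec:meas}, and the proof of the SIDE is completed in Section~\ref{sec:SIDE}.
Section~\ref{sec:unb} carries it over to unbounded energy operators, and
Section~\ref{sec:conc} summarizes the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{OPEN QUANTUM SYSTEMS WITH WEYL QUANTIZED ENERGY OPERATORS}\label{sec:sys}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the model of \cite{V_2016}. Let $X$ be a column vector of $n$ self-adjoint system
variables on a separable Hilbert space $\cH_0$, whose Weyl operators
$\cW_u:=\re^{iu^{\rT}X}$ obey the CCRs
\begin{equation}
\label{CCR}
    \cW_u\cW_v=\re^{-iu^{\rT}\Theta v}\cW_{u+v},
    \qquad u,v\in\mR^n,
\end{equation}
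with a nonsingular real matrix $\Theta=-\Theta^{\rT}$. The Hamiltonian $h_0$ and the vector
$h:=(h_k)_{1\leqslant k\leqslant m}$ of coupling operators, with $m$ even, are given by
\begin{equation}
\label{hk}
    h_k:=\int_{\mR^n}H_k(v)\cW_v\rd v,
    \qquad H_k(-v)=\overline{H_k(v)},
    \qquad k=0,1,\ldots,m,
\end{equation}
and we put $H:=(H_k)_{1\leqslant k\leqslant m}$. Until Section~\ref{sec:unb}, each $H_k$ is an
integrable function or, more generally, a finite complex measure. The integrals then
converge strongly and define bounded self-adjoint operators.

The input fields form a vector $W$ of $m$ quantum Wiener processes on a symmetric Fock
space $\cF$, with the Ito table
\begin{equation}
\label{Omega}
    \rd W\rd W^{\rT}=\Omega\rd t,
    \qquad \Omega=(\omega_{jk}):=I_m+iJ,
    \qquad J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
\end{equation}
The system and the fields evolve on $\cH_0\otimes\cF$ according to the
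Hudson-Parthasarathy equation
\begin{equation}
\label{dU}
    \rd U=-\Big(ih^{\rT}\rd W+\Big(ih_0+\frac12h^{\rT}\Omega h\Big)\rd t\Big)U,
    \qquad U(0)=\cI,
\end{equation}
where $\cI$ is the identity operator. A system operator $\xi$ without a time argument acts
on $\cH_0$, and $\xi(t):=U(t)^{\dagger}(\xi\otimes\cI)U(t)$. The generator of this flow is
\begin{equation}
\label{cL}
    \cL(\xi):=i[h_0,\xi]+\frac12\sum_{j,k=1}^m\omega_{jk}
    \big([h_j,\xi]h_k+h_j[\xi,h_k]\big).
\end{equation}
The expectation $\bE$ is taken in the product of an arbitrary density operator $\varpi$ on
$\cH_0$ and the vacuum state of the fields.

We need the following basic facts of quantum stochastic calculus \cite{HP_1984,P_1992}.
\begin{itemize}
\item[(Q1)]
Equation (\ref{dU}) has a strongly continuous adapted unitary solution, and for
$s\leqslant t$, the operator $U(t)U(s)^{\dagger}$ commutes with the input fields up to time $s$.
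\item[(Q2)]
The rule $\rd(\xi\eta)=(\rd\xi)\eta+\xi\rd\eta+\rd\xi\rd\eta$, with the table (\ref{Omega}),
holds for adapted processes which, together with the coefficients of their differentials,
are bounded in norm on bounded time intervals.
\item[(Q3)]
The integrals of such coefficients with respect to $W$ have zero expectation.
\end{itemize}

The calculations below are organized around the superoperator
$\cD=(\cD_j)_{1\leqslant j\leqslant m}$, which maps $\xi$ to the vector of operators
\begin{equation}
\label{cD}
    \cD(\xi):=i(\Omega^{\rT}h\xi-\Omega\xi h)=J(h\xi+\xi h)+i[h,\xi].
\end{equation}
Since $\cD_j(i[h_j,\xi])=\sum_k(\omega_{kj}h_k[\xi,h_j]+\omega_{jk}[h_j,\xi]h_k)$, the
generator (\ref{cL}) can be written as
\begin{equation}
\label{LD}
    \cL(\xi)=i[h_0,\xi]+\frac12\sum_{j=1}^m\cD_j(i[h_j,\xi]).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
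\section{NONDEMOLITION MEASUREMENTS AND DYNAMICS OF CONDITIONAL EXPECTATIONS}
\label{sec:meas}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The measured process consists of $r\leqslant m/2$ quadratures of the output field,
\begin{equation}
\label{Z}
    Z(t):=U(t)^{\dagger}FW(t)U(t),
    \qquad F\in\mR^{r\times m},
    \qquad FF^{\rT}\succ0,
    \qquad FJF^{\rT}=0.
\end{equation}
The last condition makes $FW$ self-commuting, so that it is a copy of a classical Wiener
process. By (Q1),
\begin{equation}
\label{Zs}
    Z(s)=U(t)^{\dagger}FW(s)U(t),\qquad s\leqslant t.
\end{equation}
Hence the von Neumann algebra $\cZ_t$, generated by $Z$ up to time $t$, consists of bounded
measurable functions of a continuous path on $[0,t]$ and commutes with every $\xi(t)$. As
usual \cite{BVJ_2007}, we identify $Z$ with the coordinate process on the space of
continuous paths, under the probability law induced by $\bE$. Classical martingales and
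adapted processes refer to the completed natural filtration of $Z$, also denoted by $\cZ_t$.

For a bounded system operator $\xi$, the conditional expectation $\pi_t(\xi)\in\cZ_t$ is
defined by
\begin{equation}
\label{pi}
    \bE(\eta\pi_t(\xi))=\bE(\eta\xi(t))
    \qquad\text{for all }\eta\in\cZ_t.
\end{equation}
Being a Radon-Nikodym derivative of measures which depend measurably on $t$, it can be
chosen as a Borel function of $t$ and the path stopped at $t$. Making this choice for the
matrix units of an orthonormal basis in $\cH_0$, we obtain a progressively measurable
random density operator $\varpi_t$, and we use the versions $\pi_t(\xi)=\Tr(\varpi_t\xi)$. In
particular, $|\pi_t(\xi)|\leqslant\|\xi\|$, and $\pi_t$ can be taken inside integrals of the
form (\ref{hk}). Classical stochastic equations are understood in integral form, almost
surely for every $t$.

We fix $\xi$ and introduce the bounded processes
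\begin{equation}
\label{xabc}
    x_t:=\pi_t(\xi),\qquad
    a_t:=\pi_t(\cL(\xi)),\qquad
    b_t:=F\pi_t(\cD(\xi)),\qquad
    c_t:=F\pi_t(\cD(\cI))=2FJ\pi_t(h),
\end{equation}
the last of which is real. They will be tested against the exponentials
\begin{equation}
\label{ef}
    e_f(t):=\exp\Big(i\int_0^tf^{\rT}\rd Z+\frac12\int_0^t|F^{\rT}f|^2\rd s\Big),
\end{equation}
where $f$ is a deterministic $\mR^r$-valued step function of time. Up to nonzero constant
factors, the variables $e_f(t)$ are all the functions $\exp(i\sum_j\lambda_j^{\rT}Z(t_j))$
with $t_j\leqslant t$ and $\lambda_j\in\mR^r$. Therefore, the uniqueness theorem for Fourier
transforms shows that, for any integrable random variable $\zeta$,
\begin{equation}
\label{total}
    \bE(e_f(t)\zeta)=0\ \text{ for all }f
    \qquad\Longrightarrow\qquad
    \bE(\zeta\mid\cZ_t)=0.
\end{equation}
This implication does not depend on the probability law of $Z$.

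\begin{lem}
\label{lem:test}
For every step function $f$, the process
\begin{equation}
\label{mart}
    e_f(t)x_t-\int_0^te_f\,(a+if^{\rT}b)\rd s
\end{equation}
is a martingale. \hfill$\square$
\end{lem}

\begin{IEEEproof}
Let $g:=F^{\rT}f$. By (\ref{Zs}), $e_f(t)\xi(t)=U(t)^{\dagger}(\xi\otimes\varepsilon(t))U(t)$,
where $\varepsilon$ is the exponential (\ref{ef}) of the Wiener process $FW$ and satisfies
$\rd\varepsilon=i\varepsilon g^{\rT}\rd W$. We apply (Q2) to this product and collect the
$\rd t$-terms between $U^{\dagger}$ and $\varepsilon U$. The differentials $\rd U^{\dagger}$,
$\rd U$ and their Ito product contribute
\[
    i[h_0,\xi]-\frac12(h^{\rT}\Omega h\xi+\xi h^{\rT}\Omega h)+h^{\rT}\Omega\xi h=\cL(\xi).
\]
The Ito products of $\rd\varepsilon$ with $\rd U^{\dagger}$ and with $\rd U$ contribute
\[
    -g^{\rT}\Omega^{\rT}h\xi+g^{\rT}\Omega\xi h=if^{\rT}F\cD(\xi).
\]
Now integrate over $[s,t]$, multiply by $\eta\in\cZ_s$ and take the expectation. Since $\eta$
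does not act on the fields after time $s$, the $\rd W$-terms vanish by (Q3). In view of
(\ref{pi}), what remains is
\[
    \bE\big(\eta(e_f(t)x_t-e_f(s)x_s)\big)
    =\bE\Big(\eta\int_s^te_f\,(a+if^{\rT}b)\rd t'\Big),
\]
which is the martingale property.
\end{IEEEproof}

\begin{lem}
\label{lem:BKSE}
The innovation process $\chi(t):=Z(t)-\int_0^tc\,\rd s$ is a Wiener process with respect to
$\cZ_t$ with diffusion matrix $FF^{\rT}$, and the processes (\ref{xabc}) satisfy the BKSE
\begin{equation}
\label{BKSE}
    \rd x=a\rd t+(b-xc)^{\rT}(FF^{\rT})^{-1}\rd\chi.
\end{equation}
\hfill$\square$
\end{lem}

\begin{IEEEproof}
Lemma~\ref{lem:test}, applied to the identity operator and a constant $f=\lambda$, says that
$\rd e_\lambda-ie_\lambda\lambda^{\rT}c\,\rd t$ is the differential of a continuous martingale.
Hence the process
\[
    e_\lambda(t)\exp\Big(-i\lambda^{\rT}\int_0^tc\,\rd s\Big)
    =\exp\Big(i\lambda^{\rT}\chi(t)+\frac12|F^{\rT}\lambda|^2t\Big),
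\]
which is bounded on bounded time intervals, is also a martingale. Thus $\chi(t)-\chi(s)$ has
the conditional characteristic function $\re^{-|F^{\rT}\lambda|^2(t-s)/2}$ given $\cZ_s$.
This proves the first assertion, and the classical Ito formula gives
\begin{equation}
\label{de}
    \rd e_f=ie_ff^{\rT}(c\,\rd t+\rd\chi).
\end{equation}

Now consider the scalar linear SDE
\begin{equation}
\label{dy}
    \rd y=a\rd t+(b-yc)^{\rT}(FF^{\rT})^{-1}\rd\chi,
    \qquad y_0=x_0,
\end{equation}
in which $y$ is the only unknown. Since $a$, $b$, $c$ are bounded and progressively
measurable, Picard iteration provides a continuous adapted solution with locally bounded
$\bE|y_t|^2$. By (\ref{de}), (\ref{dy}) and the Ito product rule, the drift of $e_fy$ is
\begin{equation}
\label{cancel}
    e_f\,\big(a+if^{\rT}cy+if^{\rT}(b-yc)\big)=e_f\,(a+if^{\rT}b),
\end{equation}
while its diffusion coefficient is square integrable. This is the drift which appears in
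(\ref{mart}). Therefore, $e_f(x-y)$ is a martingale with zero initial value, so that
$\bE(e_f(t)(x_t-y_t))=0$ for all $f$. Since $x_t-y_t$ is $\cZ_t$-measurable, (\ref{total})
implies that $x_t=y_t$ almost surely, and (\ref{dy}) becomes (\ref{BKSE}).
\end{IEEEproof}

It is essential that (\ref{dy}) contains $yc$ rather than $xc$. If $y$ were defined simply
as the integral of the right-hand side of (\ref{BKSE}), the term $ie_ff^{\rT}c(y-x)$ would
survive in (\ref{cancel}), and (\ref{total}) could not be applied.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{FILTERING EQUATION FOR THE POSTERIOR QUASI-CHARACTERISTIC FUNCTION}
\label{sec:SIDE}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The posterior QCF is the random field
\begin{equation}
\label{Phi}
    \Phi(t,u):=\pi_t(\cW_u),\qquad t\geqslant0,\quad u\in\mR^n.
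\end{equation}
Its equation is stated in \cite{V_2016} in terms of the following matrices, which come from
\cite{N_2014}. Write $F=\begin{bmatrix}\Re G&\Im G\end{bmatrix}$ with
$G\in\mC^{r\times m/2}$, and let $D\in\mC^{(m/2-r)\times m/2}$ be any matrix such that
\begin{equation}
\label{E}
    E:=\begin{bmatrix}G\\D\end{bmatrix}
    \quad\text{is nonsingular and}\quad
    \Im(\overline{E}E^{\rT})=\Re E\,\Im E^{\rT}-\Im E\,\Re E^{\rT}=0.
\end{equation}
Since $\overline{G}G^{\rT}=FF^{\rT}$ by (\ref{Z}), one such choice is an orthonormal basis in
the orthogonal complement of the rows of $G$. Put
\begin{equation}
\label{K}
    K:=\begin{bmatrix}I_r\\(\Re D\,\Re G^{\rT}+\Im D\,\Im G^{\rT})(FF^{\rT})^{-1}\end{bmatrix},
    \qquad E_1:=\Re(E^{-\rT}),
    \qquad E_2:=\Im(E^{-\rT}),
\end{equation}
where $E^{-\rT}:=(E^{-1})^{\rT}$. The kernels of the SIDE are
\begin{align}
\label{V}
    V(u,v)&:=-2\sin(u^{\rT}\Theta v)H_0(v)
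    -2\int_{\mR^n}\sin(u^{\rT}\Theta w)H(w)^{\rT}\Upsilon(u+w,w-v)H(v-w)\rd w,\\
\label{Gam}
    \Gamma(u,v)&:=2\big(\cos(u^{\rT}\Theta v)\begin{bmatrix}E_2&E_1\end{bmatrix}
    +\sin(u^{\rT}\Theta v)\begin{bmatrix}-E_1&E_2\end{bmatrix}\big)H(v),
\end{align}
with $\Upsilon(u,v):=\sin(u^{\rT}\Theta v)I_m+\cos(u^{\rT}\Theta v)J$. They define the
operators
\begin{gather}
\label{AC}
    \cA(\varphi)(u):=\int_{\mR^n}V(u,v)\varphi(u+v)\rd v,
    \qquad
    \cC(\varphi)(u):=\int_{\mR^n}\Gamma(u,v)\varphi(u+v)\rd v,\\
\label{B}
    \cB(\varphi)(u):=\cC(\varphi)(u)-\varphi(u)\cC(\varphi)(0).
\end{gather}
The following statement is \cite[Theorem 1]{V_2016}.

\begin{thm}
\label{th:main}
Let the energy operators be given by (\ref{hk}), where $H_0,\ldots,H_m$ are integrable
functions or finite measures. For any initial system state, any measurement (\ref{Z}) and
every $u\in\mR^n$, the posterior QCF (\ref{Phi}) obeys the SIDE
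\begin{equation}
\label{dPhi}
    \rd\Phi(t,u)=\cA(\Phi(t,\cdot))(u)\rd t+\cB(\Phi(t,\cdot))(u)^{\rT}K\rd\chi.
\end{equation}
The innovation process $\chi$ is the same for all $u$, is a Wiener process with diffusion
matrix $FF^{\rT}$, and satisfies
\begin{equation}
\label{dchi}
    \rd\chi=\rd Z-FF^{\rT}K^{\rT}\cC(\Phi(t,\cdot))(0)\rd t.
\end{equation}
\hfill$\square$
\end{thm}

\begin{IEEEproof}
We compute the processes (\ref{xabc}) for $\xi=\cW_u$. By (\ref{CCR}),
\[
    i[\cW_v,\cW_u]=-2\sin(u^{\rT}\Theta v)\cW_{u+v},
    \qquad
    \cW_v\cW_u+\cW_u\cW_v=2\cos(u^{\rT}\Theta v)\cW_{u+v}.
\]
Hence (\ref{hk}) and (\ref{cD}) give
\begin{equation}
\label{DW}
    \cD(\cW_u)=2\int_{\mR^n}\Upsilon(u,-v)H(v)\cW_{u+v}\rd v,
\end{equation}
and (\ref{LD}) gives
\begin{align}
\nonumber
    \cL(\cW_u)
    &=-2\int_{\mR^n}\sin(u^{\rT}\Theta v)H_0(v)\cW_{u+v}\rd v
    -\int_{\mR^n}\sin(u^{\rT}\Theta w)H(w)^{\rT}\cD(\cW_{u+w})\rd w\\
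\label{LW}
    &=\int_{\mR^n}V(u,v)\cW_{u+v}\rd v.
\end{align}
The last equality uses (\ref{DW}) with $(u+w,v-w)$ in place of $(u,v)$.

It remains to match the matrices. By (\ref{K}) and (\ref{E}),
$FF^{\rT}K^{\rT}=\Re(\overline{G}E^{\rT})=\overline{G}E^{\rT}$, so that
$FF^{\rT}K^{\rT}(E_1+iE_2)=\overline{G}$. Thus, multiplication by $FF^{\rT}K^{\rT}$ takes
$\begin{bmatrix}E_2&E_1\end{bmatrix}$ to $FJ$ and $\begin{bmatrix}-E_1&E_2\end{bmatrix}$ to
$-F$, whence
\begin{equation}
\label{KGam}
    FF^{\rT}K^{\rT}\Gamma(u,v)=2F\Upsilon(u,-v)H(v).
\end{equation}
Applying $\pi_t$ to (\ref{LW}) and (\ref{DW}), and using (\ref{KGam}) together with
$\cW_0=\cI$, we obtain
\[
    a_t=\cA(\Phi(t,\cdot))(u),\qquad
    b_t=FF^{\rT}K^{\rT}\cC(\Phi(t,\cdot))(u),\qquad
    c_t=FF^{\rT}K^{\rT}\cC(\Phi(t,\cdot))(0).
\]
Since $x_t=\Phi(t,u)$, Lemma~\ref{lem:BKSE} now yields (\ref{dPhi}) and (\ref{dchi}).
\end{IEEEproof}

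The matrices $D$, $E$, $K$ enter the proof only through (\ref{KGam}), whose purpose is to
recover the notation of \cite{V_2016}. This identity also shows that the SIDE does not
depend on the choice of $D$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{THE CASE OF UNBOUNDED ENERGY OPERATORS}\label{sec:unb}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

If the $H_k$ are generalized functions, some conditions are needed for the SIDE to have a
meaning. Equation (\ref{dU}) need not have a unitary solution, and even for linear
coupling, (\ref{dchi}) involves the posterior mean of $X$, which need not exist. Under the
conditions given below, the same proof applies after a spectral cutoff in
Lemma~\ref{lem:test} and a stopping argument in Lemma~\ref{lem:BKSE}.

Fix an integer $\ell\geqslant1$ and suppose that, in multi-index notation,
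\begin{equation}
\label{Hgen}
    H_0=\sum_{|\alpha|\leqslant2\ell}\d^\alpha\mu_\alpha,
    \quad
    H=\sum_{|\alpha|\leqslant\ell}\d^\alpha\nu_\alpha,
    \quad
    \int(1+|v|)^{|\alpha|}|\mu_\alpha|(\rd v)<\infty,
    \quad
    \int(1+|v|)^{2\ell}|\nu_\alpha|(\rd v)<\infty,
\end{equation}
where $\mu_\alpha$ and $\nu_\alpha$ are measures on $\mR^n$ with values in $\mC$ and $\mC^m$.
Polynomial energy operators satisfy (\ref{Hgen}) for sufficiently large $\ell$. The case
$\ell=1$ contains the systems of \cite[Section V]{V_2016}, in which $h$ is linear and $h_0$ is
the sum of a quadratic term and an integral (\ref{hk}) over a finite measure.

Let $\Lambda:=(\cI+X^{\rT}X)^{\ell/2}$, and let $\cH_\Lambda$ be its domain with the norm
$\|\Lambda\psi\|$. By the standard harmonic oscillator estimates, this norm is equivalent to
the sum of $\|X_{k_1}\cdots X_{k_j}\psi\|$ over all monomials of degree $j\leqslant\ell$. The
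smooth vectors, which belong to the domains of all powers of $\Lambda$, are dense in
$\cH_\Lambda$. The CCRs give
\[
    X\cW_v=\cW_v(X-2\Theta v),
    \qquad
    \d_v\cW_v=i\cW_v(X-\Theta v).
\]
Hence $\cW_v$ is bounded on $\cH_\Lambda$ and preserves the smooth vectors. Furthermore,
$\d^\alpha\cW_v$ is the product of $\cW_v$ and a polynomial of degree $|\alpha|$ in $(X,v)$,
and any of the factors $X_k$ can be moved to the left of $\cW_v$ without raising the
degree. With $C$ denoting various constants, it follows that
\begin{equation}
\label{bounds}
\begin{aligned}
    \|\d^\alpha\cW_v\psi\|&\leqslant C(1+|v|)^{|\alpha|}\|\Lambda\psi\|,
    &&|\alpha|\leqslant\ell,\\
    |\d^\alpha\langle\phi,\cW_v\psi\rangle|
    &\leqslant C(1+|v|)^{|\alpha|}\|\Lambda\phi\|\|\Lambda\psi\|,
    &&|\alpha|\leqslant2\ell.
\end{aligned}
\end{equation}
Therefore, the integrals (\ref{hk}), with the derivatives transferred to $\cW_v$, define
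$h_1,\ldots,h_m$ as bounded operators from $\cH_\Lambda$ to $\cH_0$, while $h_0$ and
$h^{\rT}\Omega h$ are bounded Hermitian forms on $\cH_\Lambda$. The same count of degrees gives
$\|h_0\psi\|+\sum_{j=1}^m\|\Lambda h_j\psi\|\leqslant C\|\Lambda^2\psi\|$. Thus, if $P_k$ is the
spectral projection of $\Lambda$ for the interval $[0,k]$, the operators $h_0P_k$, $h_jP_k$ and
$h^{\rT}\Omega hP_k$ are bounded. The products with $P_k$ on the left stand for their adjoints.

Instead of (Q1), we make two assumptions on the dynamics.
\begin{itemize}
\item[(A1)]
There is a strongly continuous adapted unitary process $U$ which has the commutation
property in (Q1) and satisfies (\ref{dU}) after multiplication on the left by any $P_k$.
\item[(A2)]
The moment $\bE(\Lambda(t)^2)$ is locally integrable over $t\geqslant0$.
\end{itemize}
The first says that the model exists, with (\ref{dU}) understood in a weak sense. For
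$\ell=1$, the second concerns only the second moments of the system variables.

\begin{thm}
\label{th:unb}
Let the energy operators (\ref{hk}) satisfy (\ref{Hgen}), and let (A1) and (A2) hold. For any
measurement (\ref{Z}), the conclusions of Theorem~\ref{th:main} remain valid, with the
integrals in (\ref{V}) and (\ref{AC}) understood in the sense of generalized functions.
\hfill$\square$
\end{thm}

\begin{IEEEproof}
Put $\kappa_t:=\Tr(\Lambda\varpi_t\Lambda)$. By monotone convergence,
$\bE\kappa_t=\bE(\Lambda(t)^2)$, which is locally integrable. Whenever $\kappa_t<\infty$, the
state $\varpi_t$ is a mixture of vectors from $\cH_\Lambda$. Then $\pi_t$ extends to bounded
forms $q$ on $\cH_\Lambda$, with $|\pi_t(q)|\leqslant\|q\|\kappa_t$. For $\xi=\cW_u$, this
defines the processes (\ref{xabc}) for almost all times and paths, and
\begin{equation}
\label{abc}
    |x|\leqslant1,\qquad |a|+|b|^2+|c|^2\leqslant C\kappa,
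\end{equation}
where the bounds on $b$ and $c$ use the Cauchy-Schwarz inequality. We revisit the three
steps of the proof.

\emph{The kernels.}
The derivation of (\ref{DW}) and (\ref{LW}) uses only the CCRs under the integral signs and
Fubini's theorem, so it remains valid on smooth vectors. Here, as is usual for
convolutions, the double integral is the action of the tensor product of two copies of $H$
in the variables $w$ and $v-w$. It involves derivatives of total order at most $2\ell$,
which, by (\ref{bounds}), grow no faster than $(1+|w|)^{2\ell}(1+|v-w|)^{2\ell}$. By
(\ref{Hgen}), both sides of (\ref{DW}) and (\ref{LW}) are therefore bounded forms on
$\cH_\Lambda$, and they coincide by density. The same bounds allow $\pi_t$ to be taken inside
the integrals when $\kappa_t<\infty$. Hence $a$, $b$, $c$ are expressed in terms of $\Phi$ as
before.

\emph{Lemma~\ref{lem:test}.}
Let $\xi_k:=P_k\cW_uP_k$. Then
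$e_f(t)\xi_k(t)=(P_kU)^{\dagger}(\cW_u\otimes\varepsilon)(P_kU)$. By (A1), all three factors
have differentials with bounded coefficients, so the proof of Lemma~\ref{lem:test} applies
to $\xi_k$. As $k\to\infty$, the operators $\xi_k$ and $\xi_k^{\dagger}$ converge to $\cW_u$ and
$\cW_u^{\dagger}$ strongly and boundedly, both on $\cH_0$ and on $\cH_\Lambda$. The forms
$\cL(\xi_k)$ and $\cD(\xi_k)$ are thus uniformly bounded on $\cH_\Lambda$ and converge pointwise
to $\cL(\cW_u)$ and $\cD(\cW_u)$. Dominated convergence, with the majorant $C\kappa$, shows
that (\ref{mart}) is a martingale for $\xi=\cW_u$, including $\cW_0=\cI$.

\emph{Lemma~\ref{lem:BKSE}.}
The proof that $\chi$ is a Wiener process is unchanged. By (\ref{abc}) and variation of
constants \cite[Chapter IX, \S2]{RY_1999}, the SDE (\ref{dy}) has a continuous adapted
solution, and (\ref{cancel}) still holds. However, $e_f(x-y)$ is now known only to be a local
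martingale. Following the localization idea of \cite{FKK_1972}, we fix $T>0$ and switch off
the drift of $Z$ at a stopping time:
\[
    \tau:=T\wedge\inf\{t:|y_t|\geqslant2\},
    \qquad
    \widetilde Z(t):=\chi(t)+\int_0^{t\wedge\tau}c\,\rd s.
\]
In order to use optional stopping, put $\Delta_t:=x_{t+}-y_t$, where the right limits are
taken along rational times. By the regularization theorem for martingales
\cite[Chapter II, \S2]{RY_1999}, applied to (\ref{mart}), these limits exist,
$\bE(x_{t+}\mid\cZ_t)=x_t$, and (\ref{mart}) with $x_{t+}$ in place of $x_t$ is a
right-continuous martingale for the filtration $\cZ_{t+}$. The process $\chi$ remains a
Wiener process for this filtration. Hence $e_f\Delta$, stopped at $\tau$, is a bounded
martingale with zero mean.

Let $\widetilde e_f$ be the exponential (\ref{ef}) of $\widetilde Z$. It coincides with $e_f$
up to time $\tau$ and has no drift afterwards, so that
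\[
    \bE(\widetilde e_f(T)\Delta_\tau)=\bE(e_f(\tau)\Delta_\tau)=0
    \qquad\text{for all }f.
\]
By (\ref{total}), applied to $\widetilde Z$, the variable $\Delta_\tau$ is orthogonal to all
bounded functions of the path of $\widetilde Z$ on $[0,T]$.

For $t<T$, one such function is $\zeta:=\overline{(x_t-y_t)}\,\mathbf{1}_{\{t<\tau\}}$. Indeed,
write $x_t$ and $y_s$ as Borel functions of the path of $Z$ up to times $t$ and $s$,
respectively. Write the event $\{t<\tau\}$ as $\{\sup_s|y_s|<2\}$, where $s$ runs over $t$ and
the rationals in $[0,t]$. Since $Z$ and $\widetilde Z$ agree up to time $\tau$, replacing one
path with the other changes nothing if $t<\tau$, and leaves the indicator equal to zero if
$t\geqslant\tau$.

The variable $\zeta$ is also $\cZ_t$-measurable, so the martingale property for $f=0$ gives
\[
    0=\bE(\zeta\Delta_\tau)=\bE(\zeta\Delta_t)=\bE|\zeta|^2.
\]
Thus $y_t=x_t$ almost surely on $\{t<\tau\}$. Since $|x|\leqslant1$ and $y$ is continuous, it
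follows that $|y_\tau|\leqslant1$, and hence $\tau=T$ almost surely. As $T$ is arbitrary, this
proves (\ref{BKSE}), from which (\ref{dPhi}) and (\ref{dchi}) follow as before.
\end{IEEEproof}

We do not address criteria for (A1) and (A2) in terms of the energy operators, and we make
no claim for generalized functions outside the class (\ref{Hgen}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSION}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The phase-space filtering equation of \cite{V_2016} has been derived directly from the
Hudson-Parthasarathy equation. The probabilistic part of the proof consists of the Ito
product rule, a scalar linear SDE and the uniqueness of Fourier transforms. The algebraic
part is the evaluation of one superoperator at the Weyl operators. For energy operators
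specified by finite measures, nothing else is needed. For derivatives of measures, the same
argument applies after a cutoff and a localization, under the existence and moment
conditions of Section~\ref{sec:unb}.

\end{document}
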